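\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,times,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\sx}{\sigma_\xi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Dtr}{\cD_{\mathrm{train}}}
\newcommand{\Daug}{\cD_{\mathrm{train}}^{\mathrm{(aug)}}}
\newcommand{\oT}{\overline{T}}
\newcommand{\oTaug}{\overline{T}_{\mathrm{aug}}}
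\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Data Augmentation as a Race Between Patterns: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why does data augmentation help a network learn rare features? Shen, Bubeck and Gunasekar gave an answer in a multi-view data model: a two-layer convolutional network trained by gradient descent memorizes the samples that carry a rare feature, but it learns every feature once the data is augmented. We give a short, self-contained proof of their two main theorems, including the two-sided bounds on the training time. The proof treats features and noise vectors alike. Each has a time scale, set by its norm and its number of occurrences, and a single lemma describes what happens before and after that time. The two theorems correspond to the two orderings of these time scales.
\end{abstract}

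\section{Introduction}

Training on transformed copies of the data can change which parts of an input gradient descent picks up first. Imagine a collection of boat photographs in which nearly every boat points right. The few boats pointing left can be fitted in two ways: by learning what such a boat looks like, or by remembering the waves in each of those pictures. If there are few enough of them, remembering the waves is quicker. Adding mirror images reverses the order, because left-pointing boats become common while each arrangement of waves still occurs only once.

\citet{shen} called this effect \emph{feature manipulation} and established it in two theorems (Theorems 3 and 4 in the arXiv version, whose numbering we use). Their proof has eight lemmas on the training trajectory, with separate upper, lower and growth estimates for features and for noise. It also uses the Berry--Esseen theorem for the test error, and a partition of the cycles of a permutation for the augmented noise.

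\paragraph{Contributions} We prove both theorems from one lemma on the initialization and two on the trajectory. The savings come from four places.
\begin{enumerate}
\item \emph{One kind of object.} We call both features and noise vectors \emph{patterns}. The gradient is expanded once, and every pattern obeys the same scalar recursion.
\item \emph{No training phases.} We argue backwards in time. If the samples containing a pattern are still unfitted, then their loss derivatives were large all along, which forces the pattern to grow and fit them. This needs no hypothesis on the progress of any other pattern. In particular, we need neither a stage in which the dominant feature is learned nor a case split between common and rare samples to bound the training time from above.
\item \emph{Test error by symmetry.} The network is an odd function, and there is a direction that only its first channel sees and that training never changes. Shifting the test noise in this direction replaces the normal approximation and the comparison with the initial network.
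\item \emph{Augmented noise by a trace.} A permutation matrix without fixed points has trace zero, so one standard tail bound replaces the cycle construction.
\end{enumerate}
The conclusions also become slightly stronger. Any constant margin and any step size $\eta\le1$ are allowed, no feature has to be dominant, and the error term in the lower bound on the test error is smaller.

Our statements make explicit three conventions on which the original proof relies.
\begin{itemize}
\item Asymptotics: the $o(\cdot)$ and $\omega(\cdot)$ in the assumptions absorb powers of $\log d$ (Remark~\ref{rem:logs}).
\item Rare samples: the lower bound on the training time without augmentation presupposes that a rare feature occurs in the training set (Remark~\ref{rem:minor}).
\item Augmentation: the permutations have no fixed points relative to one another (Section~\ref{sec:model}).
\end{itemize}

\paragraph{Related Work} The model, the theorems and the heuristic time scales are due to \citet{shen}, who build on the multi-view model of \citet{allenzhu}. From their proof we keep the tracking of correlations between filters and patches, the observation that these are almost monotone, and the counting of doubling times. The last device is the ``tensor power method'' estimate of \citet{allenzhu}. In related models, \citet{cao} use a signal--noise decomposition and a two-stage analysis, \citet{zou} study Mixup, and \citet{oh} study Cutout and CutMix over longer training horizons. These works use other networks or distributions, and we know of no second proof of the theorems treated here. Bounding the test error from below by shifting the Gaussian noise, at a cost in total variation, appears in \citet{kou}. They shift along a sum of training noise vectors and obtain a constant excess error. We shift orthogonally to the training data, which gives the constant $1/2$ needed here.

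\paragraph{Notation} We write $L=\log d$ and $[K]=\{1,\dots,K\}$. A tilde on $O$ or $\Theta$ suppresses powers of $L$. All statements are for sufficiently large $d$.

\section{A mathematical model for features, noise and augmentation}\label{sec:model}

We recall the setting of \citet{shen}. The features $\bv_1,\dots,\bv_K\in\R^d$ are orthonormal, and we choose coordinates so that they are the first $K$ basis vectors.

\begin{definition}\label{def:data}
A sample $(\bx,y)\sim\cD$ has a uniform label $y\in\{\pm1\}$ and $P$ patches $\bx_1,\dots,\bx_P\in\R^d$, in arbitrary positions.
\begin{itemize}
\item The feature patch is $y\bv_{k^*}$, where the view $k^*$ is drawn from $\rho=(\rho_1,\dots,\rho_K)$.
\item The noise patch is an independent vector $\bxi\sim\cN(0,\sx^2I_d/d)$.
\item Each remaining, or background, patch is $-\alpha_py\bv_{k_p}$, with $0\le\alpha_p\le\alpha$ and $k_p\sim\rho$.
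\end{itemize}
\end{definition}

The views $k\ge2$ are called \emph{minor}. The set $\Dtr$ consists of $n$ independent samples from $\cD$.

\paragraph{Data augmentation} Let $\cT_0=I,\cT_1,\dots,\cT_{K-1}$ be coordinate permutations such that $\cT_k$ shifts the features cyclically by $k$, and $\cT_k^{-1}\cT_{k'}$ fixes no coordinate when $k\ne k'$.\footnote{\citet{shen} state this condition for each $\cT_k$, and pass to pairs in their Appendix C by treating $\cT_k^{-1}\cT_{k'}$ as $\cT_{k'-k}$. For an example, let $\cT_k$ also shift the other $d-K\ge K$ coordinates cyclically by $k$.} Applying them to every patch, and keeping the labels, gives $\Daug=\bigcup_{k=0}^{K-1}\cT_k(\Dtr)$. This set has $nK$ samples, exactly $n$ of each view.

\subsection{Learning algorithm}

Fix a constant $q\ge3$, and let $\psi$ be the odd function with $\psi'(z)=\min\{|z|,1\}^{q-1}$. Thus $\psi$ is increasing and $1$-Lipschitz, $\psi(z)=z^q/q$ on $[0,1]$, and $z-1\le\psi(z)\le z^q/q$ for all $z\ge0$. The network has $C=\Theta(\log d)$ channels:
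\[
F(\bw,\bx)=\sum_{c\in[C]}\sum_{p\in[P]}\psi(\bw_c\cdot\bx_p).
\]
Let $(\bx^{(i)},y^{(i)})_{i\in[N]}$ be either training set, so that $N=n$ or $N=nK$. We draw the $\bw_c(0)\sim\cN(0,\sigma_0^2I_d)$ independently and run gradient descent on the average logistic loss, with step size $0<\eta\le1$. Write $m_i(t)=y^{(i)}F(\bw(t),\bx^{(i)})$ for the margin of sample $i$. The update is
\begin{equation}\label{eq:gd}
\bw_c(t+1)=\bw_c(t)+\frac{\eta}{N}\sum_{i\in[N]}g_i(t)\sum_{p\in[P]}\psi'\big(\bw_c(t)\cdot y^{(i)}\bx^{(i)}_p\big)\,y^{(i)}\bx^{(i)}_p,
\qquad g_i(t)=\frac1{1+e^{m_i(t)}}.
\end{equation}

Let $k_i$ be the view of sample $i$, and let $\bxi_i$ be its noise patch \emph{multiplied by its label}. The \emph{patterns} are the vectors $\bv_1,\dots,\bv_K,\bxi_1,\dots,\bxi_N$. We say that sample $i$ \emph{contains} the two patterns $\bv_{k_i}$ and $\bxi_i$. For a pattern $\bu$, let $I_\bu$ be the set of samples containing it, and put $s_\bu=\sigma_0\|\bu\|$.

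\begin{lemma}[Initialization]\label{lem:init}
Suppose $nK\le\sqrt d$ and $\sx\ge2$. For either training set, the following hold with probability $1-O(nKe^{-C/7})$.
\begin{enumerate}
\item For all $i$, $\sx/2\le\|\bxi_i\|\le2\sx$. For distinct patterns, $|\bu\cdot\bu'|\le2L\sx\|\bu\|/\sqrt d$.
\item For every pattern, $s_\bu\le\max_c\bw_c(0)\cdot\bu$ and $\max_c|\bw_c(0)\cdot\bu|\le Ls_\bu$.
\item For all $c$, $\|\bw_c(0)\|\le2\sigma_0\sqrt d$.
\item There is a vector $\ba$ with $\bw_1(0)\cdot\ba=1$ and $\|\ba\|\le2/(\sigma_0\sqrt d)$ that is orthogonal to all patterns and to $\bw_2(0),\dots,\bw_C(0)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:init}.

\section{Overview of gradient descent dynamics}\label{sec:overview}

Define the \emph{rate} and the \emph{time scale} of a pattern by
\begin{equation}\label{eq:scale}
\lambda_\bu=\frac{\eta\,|I_\bu|\,\|\bu\|^2}{N},
\qquad
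T_\bu=\frac{s_\bu^{2-q}}{\lambda_\bu}=\frac{N}{\eta\,\sigma_0^{q-2}\,|I_\bu|\,\|\bu\|^q},
\end{equation}
with $T_\bu=\infty$ if $I_\bu$ is empty. The rest of this section is informal and is not used in the proofs.

\subsection{When a pattern is dormant...}
If the patterns were orthogonal and there were no background, then $z=\bw_c\cdot\bu$ would increase by at most $\lambda_\bu|z|^{q-1}$ per step. It starts at size $s_\bu$, so it needs about $T_\bu$ steps to double. Well before that time, $\bu$ has almost no effect on any margin.

\subsection{... when its samples are fitted ...}
In the same idealization, margins only increase. Suppose that all samples containing $\bu$ have bounded margin at a time well after $T_\bu$. Then their weights $g_i$ were of constant order from the start. So $z$ has grown at a constant fraction of full speed, and in some channel it is now large. This contradicts the bound on the margins.

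\subsection{... and which pattern wins}
By \eqref{eq:scale}, the faster of two patterns is the one with the larger value of $|I_\bu|\,\|\bu\|^q$. For a noise vector this value is about $\sx^q$. For a minor feature it is about $n\rho_k$ before augmentation and exactly $n$ afterwards. Augmentation therefore changes the winner when $n\rho_k\ll\sx^q\ll n$.

\section{Main Results}

\begin{assumption}\label{ass:main}
Let $\tau=\sigma_0^{2-q}\max\{n\sx^{-q},K\}$. For some $\eps=\eps(d)\le L^{-2q}$:
\begin{enumerate}
\item $n\rho_k\le\eps\sx^q$ for all $k\ge2$;
\item $\sx\ge1/\eps$ and $\sx^q\le\eps n$;
\item $\sigma_0\sx\le\eps$;
\item $nK\le\eps(\sigma_0\sx)^{q-1}\sqrt d$;
\item $\alpha\le\eps\,\tau^{-1}P^{-1/q}\sx\min\{d^{-1/2},\sigma_0\}$.
\end{enumerate}
\end{assumption}

These are the five conditions in Assumption 2 of \citet{shen}, with the small factor given a name. We omit their requirements $\rho_1=\Omega(1)$ and $\alpha=\omega(1/P)$, which we do not need. Their example of admissible parameters satisfies Assumption~\ref{ass:main} with $\eps=d^{-0.006}$.

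Fix a target margin $\gamma$ with $\eps\le\gamma\le O(1)$. This range includes every positive constant, as well as the margin of order $1/C$ reached in the original proof. Let $\oT$ and $\oTaug$ be the first times at which $\min_im_i(t)\ge\gamma$, when training on $\Dtr$ and on $\Daug$ respectively. Below, test errors are probabilities over a fresh sample with the trained weights held fixed.

\begin{theorem}[Training without data augmentation]\label{thm:plain}
Under Assumption~\ref{ass:main}, the following holds with probability $1-O(nKe^{-C/7})=1-O(nK/\poly(d))$. We have $\oT=\widetilde O(n\eta^{-1}\sx^{-q}\sigma_0^{2-q})$, and if a minor view occurs in $\Dtr$ then
\[
\oT=\widetilde\Theta\big(n\eta^{-1}\sx^{-q}\sigma_0^{2-q}\big).
\]
At every time $0\le t\le\oT$ the minor views are unlearned, in that $|\bw_c(t)\cdot\bv_k|\le2L\sigma_0$ for all $c$ and all $k\ge2$, and
\[
\Pr_{(\bx,y)\sim\cD}\big[yF(\bw(t),\bx)<0\big]\ \ge\ \Big(\frac12-\frac{2L^2}{\sx}\Big)\sum_{k=2}^K\rho_k\ \ge\ \Big(\frac12-\frac1{\sqrt C}\Big)\sum_{k=2}^K\rho_k .
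\]
\end{theorem}

\begin{theorem}[Training with data augmentation]\label{thm:aug}
Under Assumption~\ref{ass:main}, with probability $1-O(nKe^{-C/7})=1-O(nK/\poly(d))$ we have $\oTaug=\widetilde\Theta(K\eta^{-1}\sigma_0^{2-q})$ and
\[
\Pr_{(\bx,y)\sim\cD}\big[yF(\bw(\oTaug),\bx)<0\big]\le2Ce^{-L^2/2}=d^{-\omega(1)}.
\]
In particular, the test error is at most $nK/\poly(d)$.
\end{theorem}

\begin{remark}\label{rem:logs}
\citet{shen} write $o(\cdot)$ where we write $\eps$, and let it absorb logarithms. For instance, their Appendix E deduces from $\sigma_0\sx=o(1)$ that $C\,\widetilde O(\sigma_0^q\sx^q)$ is negligible against $1/C$. Some such gap is inherent in the problem. The noise patch contributes order $\sqrt C(\sigma_0\sx)^q$ to the initial output, so if $\sigma_0\sx$ tends to zero too slowly, this random term already exceeds any constant margin in magnitude. We have not optimized the exponent $2q$.
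\end{remark}

\begin{remark}\label{rem:minor}
In their Appendix B, \citet{shen} take the empirical frequencies of the views to equal $\rho$. A minor view then occurs whenever $\rho_1<1$, and our proofs apply unchanged under that convention. With independent sampling, no minor view occurs with probability $\rho_1^n$. In that event we are in the case $K=1$ of Theorem~\ref{thm:aug}, where training is faster by a factor of about $n/\sx^q$. So the proviso in Theorem~\ref{thm:plain} cannot be removed.
\end{remark}

\appendix
\section*{Appendix}

\section{Useful Gaussian facts}

We use three standard facts about $\bz\sim\cN(0,I_d)$. For a fixed vector $\bu$ and a fixed matrix $A$ of operator norm at most $1$,
\begin{align}
\Pr\big[|\bz\cdot\bu|>L\|\bu\|\big]&\le2e^{-L^2/2},\tag{G1}\label{G1}\\
\Pr\big[|\bz^\top A\bz-\operatorname{tr}A|>L\sqrt d\,\big]&\le2e^{-L^2/8},\tag{G2}\label{G2}\\
d_{\mathrm{TV}}(\bz,\bz+\bu)&\le\|\bu\|/2.\tag{G3}\label{G3}
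\end{align}
The first is the Gaussian tail bound, and the third follows from Pinsker's inequality. The second is a form of the inequality of \citet{hanson}. To check it, diagonalize the symmetric part of $A$. The deviation becomes $\sum_ja_j(z_j^2-1)$ with $|a_j|\le1$. Since $\E e^{x(z_j^2-1)}=e^{-x}/\sqrt{1-2x}\le e^{2x^2}$ for $|x|\le1/4$, Chernoff's bound with parameter $\pm L/(4\sqrt d)$ gives \eqref{G2}.

\section{Proof of initialization conditions in Lemma~\ref{lem:init}}\label{app:init}

Since $N+K+C\le3\sqrt d$, we apply \eqref{G1} and \eqref{G2} only $O(d)$ times. Their total failure probability is $d^{-\omega(1)}\le e^{-C/7}$.
\begin{enumerate}
\item The bounds on $\|\bxi_i\|$ follow from \eqref{G2} with $A=I$. Distinct features are orthogonal. For a feature and a noise vector, or two independent noise vectors, use \eqref{G1} and the fact that all patterns have norm at least $1$. Two copies of the same noise vector $\bxi$ have inner product $\bxi^\top\cT_k^{-1}\cT_{k'}\bxi$. This matrix is orthogonal with trace zero, so \eqref{G2} bounds the product in absolute value by $L\sx^2/\sqrt d\le2L\sx\|\bxi\|/\sqrt d$.
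\item Given the data, the $C$ numbers $\bw_c(0)\cdot\bu/s_\bu$ are independent standard Gaussians. The upper bound is \eqref{G1}. All of them are below $1$ with probability at most $(6/7)^C\le e^{-C/7}$, and there are at most $2nK$ patterns.
\item This is \eqref{G2} with $A=I$.
\item Let $\Pi$ be the projection onto the orthogonal complement of the patterns and $\bw_2(0),\dots,\bw_C(0)$. It is independent of $\bw_1(0)$ and has trace at least $d/2$. By \eqref{G2}, $\|\Pi\bw_1(0)\|^2\ge\sigma_0^2d/4$. Take $\ba=\Pi\bw_1(0)/\|\Pi\bw_1(0)\|^2$.\qed
\end{enumerate}

\section{Proof of the Main Results}\label{app:main}

Assumption~\ref{ass:main} implies the hypotheses of Lemma~\ref{lem:init}, and from now on we work on the event of that lemma. We follow training up to time
\[
T=\lceil LT_*\rceil,\qquad\text{where}\quad
T_*=\begin{cases}n\eta^{-1}\sx^{-q}\sigma_0^{2-q}&\text{for }\Dtr,\\ K\eta^{-1}\sigma_0^{2-q}&\text{for }\Daug.\end{cases}
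\]
Since $1\le\eta T_*\le\tau$ and $\eta\le 1$, we have $T\le2LT_*$ and $1\le\eta T\le2L\tau$. Both terms of the maximum in $\tau$ are at least $1$, so condition 4 gives $\tau\le\sigma_0^{2-q}nK\sx^{-q}\le\eps\sigma_0\sqrt d/\sx$. In particular $\sx/\sqrt d\le\sigma_0$. Together with condition 5, this gives
\begin{equation}\label{eq:budget}
\frac{\eta T\sx}{\sqrt d}\le2L\eps\sigma_0,
\qquad
2\eta T\alpha P^{1/q}\le\frac{4L\eps\sx}{\sqrt d}\le\sigma_0.
\end{equation}
By conditions 2 and 3, every pattern has $s_\bu\le2\eps$ and $\lambda_\bu\le\max\{1,4\sx^2/n\}=1$. Finally, put
\[
f_t(\bu)=\sum_{c\in[C]}\psi(\bw_c(t)\cdot\bu),\qquad\delta=C\psi(4L\eps).
\]
Then $\delta/\eps=O(L^{q+1}\eps^{q-1})=o(1)$, so $4\delta<\min\{\gamma,1\}$.

\subsection{Dynamics of network weights: one recursion for all patterns}

Both lemmas below hold for either training set. They are proved in Appendix~\ref{app:deferred}.

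\begin{lemma}[Decoupling]\label{lem:decouple}
For every pattern $\bu$, channel $c$ and time $t<T$, the correlation $z(t)=\bw_c(t)\cdot\bu$ satisfies
\begin{equation}\label{eq:rec}
\big|z(t+1)-z(t)-h_\bu(t)\,\psi'(z(t))\big|\le\frac{s_\bu}{2T},
\qquad h_\bu(t)=\frac{\eta\|\bu\|^2}{N}\sum_{i\in I_\bu}g_i(t)\in[0,\lambda_\bu].
\end{equation}
For $t\le T$ we have $\|\bw_c(t)\|\le3\sigma_0\sqrt d$, and every training or test sample with view $k$ and noise patch $\bxi$ satisfies
\begin{equation}\label{eq:margin}
\big|yF(\bw(t),\bx)-f_t(\bv_k)-f_t(y\bxi)\big|\le C\psi(\sigma_0)\le\delta.
\end{equation}
\end{lemma}

Call a pattern $\bu$ \emph{dormant} at time $t$ if $|\bw_c(t)\cdot\bu|\le2Ls_\bu$ for all $c$. In that case $|f_t(\bu)|\le\delta$. By \eqref{eq:margin}, a sample whose two patterns are both dormant has margin at most $3\delta<\gamma$.

\begin{lemma}[Before and after the time scale]\label{lem:race}
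Let $\bu$ be a pattern and let $t\le T$.
\begin{enumerate}
\item[(a)] If $t\le L^{-q}T_\bu$, then $\bu$ is dormant at time $t$.
\item[(b)] If $t\ge\sqrt L\,T_\bu$, then some sample $i$ containing $\bu$ has $m_i(t)\ge\gamma+1$.
\end{enumerate}
\end{lemma}

\subsection{Proof of main results from the two lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
For $k\ge2$, the count $n_k=|I_{\bv_k}|$ satisfies $\E e^{n_k}\le e^{2n\rho_k}\le e^{2\eps\sx^q}$. By Markov's inequality, all these counts are at most $3\eps\sx^q$, except with probability $Ke^{-\eps\sx^q}\le Ke^{-L^2}$. Then \eqref{eq:scale} gives
\[
T_{\bxi_i}\in[2^{-q}T_*,\,2^qT_*]\quad\text{for all }i,
\qquad
T_{\bv_k}\ge\frac{T_*}{3\eps}\ge L^qT\quad\text{for }k\ge2.
\]
By Lemma~\ref{lem:race}(a), the minor features are dormant at all times $t\le T$.

\emph{Training time.} Only sample $i$ contains $\bxi_i$, so Lemma~\ref{lem:race}(b) gives $m_i(T)\ge\gamma$ for every $i$. Hence $\oT\le T$. For $t\le(2L)^{-q}T_*$, both patterns of a sample with a minor view are dormant. If there is such a sample, then $\oT>(2L)^{-q}T_*$.

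\emph{Test error.} Fix $t\le T$ and let $b=L^2\sigma_0\le1$. Then $\psi(b)=(L/2)^q\psi(2L\sigma_0)>C\psi(2L\sigma_0)$. By \eqref{eq:margin} and dormancy, a test sample with a minor view has
\[
yF(\bw(t),\bx)<f_t(y\bxi)+2\psi(b).
\]
Given the label and the view, $y\bxi$ has the law of $\bxi$. It therefore suffices to bound $\Pr[f_t(\bxi)\le-2\psi(b)]$ from below.

Every step of \eqref{eq:gd} lies in the span of the patterns. So the vector $\ba$ of Lemma~\ref{lem:init} still satisfies $\bw_1(t)\cdot\ba=1$, and $\bw_c(t)\cdot\ba=0$ for $c\ge2$. Writing $z=\bw_1(t)\cdot\bxi$, we get
\[
f_t(\bxi)-f_t(\bxi-2b\ba)=\int_{z-2b}^{z}\psi'\ \ge\ \int_{-b}^{b}\psi'=2\psi(b),
\]
because $\psi'$ is even and nondecreasing on $[0,\infty)$. Since $f_t$ is odd, $f_t(\bxi)\le0$ with probability at least $1/2$, and in that event $f_t(\bxi-2b\ba)\le-2\psi(b)$. Removing the shift with \eqref{G3} gives
\[
\Pr\big[f_t(\bxi)\le-2\psi(b)\big]\ge\frac12-\frac{b\|\ba\|\sqrt d}{\sx}\ge\frac12-\frac{2L^2}{\sx}.
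\]
A test sample has a minor view with probability $\sum_{k\ge2}\rho_k$, and $2L^2/\sx\le2L^2\eps\le1/\sqrt C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aug}]
Now $N=nK$ and each feature is contained in $n$ samples, so \eqref{eq:scale} gives the opposite ordering:
\[
T_{\bv_k}=T_*\quad\text{for all }k,
\qquad
T_{\bxi_i}\ge\frac{T_*}{2^q\eps}\ge L^qT\quad\text{for all }i.
\]
By Lemma~\ref{lem:race}(a), all noise vectors are dormant at all times $t\le T$. By \eqref{eq:margin},
\begin{equation}\label{eq:same}
|m_i(t)-f_t(\bv_{k_i})|\le2\delta\qquad\text{for all }i\text{ and all }t\le T.
\end{equation}

\emph{Training time.} By Lemma~\ref{lem:race}(b), each view has a sample with margin at least $\gamma+1$ at time $T$. By \eqref{eq:same}, all samples of that view then have margin at least $\gamma+1-4\delta\ge\gamma$. Hence $\oTaug\le T$. For $t\le L^{-q}T_*$ every pattern is dormant, so $\oTaug>L^{-q}T_*$.

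\emph{Test error.} Let $t=\oTaug$. Every view occurs in $\Daug$, so \eqref{eq:same} gives $f_t(\bv_k)\ge\gamma-2\delta$ for all $k$. For fresh noise, $\bw_c(t)\cdot\bxi$ is a centered Gaussian with standard deviation $\|\bw_c(t)\|\sx/\sqrt d\le3\eps$. By \eqref{G1}, $|f_t(y\bxi)|\le\delta$ except with probability $2Ce^{-L^2/2}$. By \eqref{eq:margin}, the test margin is then at least $\gamma-4\delta>0$.
\end{proof}

\section{Deferred Proof of Lemmas in Appendix~\ref{app:main}}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Let $R=2\eta T$. We prove \eqref{eq:rec} and \eqref{eq:margin} by induction on $t$, together with the bound $\max_{c,k}|\bw_c(t)\cdot\bv_k|\le R$. This bound holds at $t=0$, since $L\sigma_0\le1$.

Suppose that it holds at time $t$. A background patch then has norm at most $\alpha$ and correlation at most $\alpha R$ in absolute value with each channel. By \eqref{eq:budget}, $P(\alpha R)^q\le\sigma_0^q$. So the background changes the output by at most $CP(\alpha R)^q/q\le C\psi(\sigma_0)$. As $\psi$ is odd, this proves \eqref{eq:margin}. Likewise, the background terms in \eqref{eq:gd} have total norm at most
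\[
\eta P\alpha(\alpha R)^{q-1}\le\frac{\eta\sigma_0^q}{R}=\frac{\sigma_0^q}{2T}.
\]
The other $2N$ terms of the step are patterns with coefficients in $[0,\eta/N]$. Take the inner product of \eqref{eq:gd} with $\bu$. The occurrences of $\bu$ itself give exactly $h_\bu(t)\psi'(z(t))$. By Lemma~\ref{lem:init} and \eqref{eq:budget}, everything else is at most
\[
2\eta\cdot\frac{2L\sx\|\bu\|}{\sqrt d}+\frac{\sigma_0^q\|\bu\|}{2T}
\le\big(16L^2\eps+\sigma_0^{q-1}\big)\frac{s_\bu}{2T}\le\frac{s_\bu}{2T}
\]
in absolute value. This is \eqref{eq:rec}. If $t<T$, sum it over the steps $0,\dots,t$ with $\bu=\bv_k$. Since $0\le h_\bu\psi'\le\eta$ for a feature, we get $|\bw_c(t+1)\cdot\bv_k|\le L\sigma_0+\eta T+\sigma_0/2\le R$, which closes the induction.

Finally, each step has norm at most $4\eta\sx+\sigma_0^q/(2T)$. By \eqref{eq:budget}, $\|\bw_c(t)-\bw_c(0)\|\le8L\eps\sigma_0\sqrt d+\sigma_0^q\le\sigma_0\sqrt d$, and so $\|\bw_c(t)\|\le3\sigma_0\sqrt d$.
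\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
Write $s=s_\bu$ and $\lambda=\lambda_\bu$. Over any interval of time within $[0,T]$, the errors in \eqref{eq:rec} add up to at most $s/2$.

(a) The hypothesis says that $t\lambda\le L^{-q}s^{2-q}$. Fix a channel and assume inductively that $|z(r)|\le2Ls$ for all $r<t$. Then
\[
|z(t)|\le Ls+\frac s2+t\lambda(2Ls)^{q-1}\le\Big(L+\frac12+\frac{2^{q-1}}L\Big)s\le2Ls.
\]

(b) The main term in \eqref{eq:rec} is nonnegative. So between any two times, the correlation of a channel with a pattern $\bu'$ drops by at most $s_{\bu'}/2\le\eps$. In particular, all such correlations stay above $-4L\eps$. Also, since $\psi$ is increasing and $1$-Lipschitz, \eqref{eq:margin} shows that a margin drops by at most $2C\eps+2\delta\le1$.

Suppose that $m_i(t)<\gamma+1$ for all $i\in I_\bu$. Then $m_i(r)\le\gamma+2$ for all these $i$ and all $r\le t$, and therefore
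\[
h_\bu(r)\ge h:=\frac{\lambda}{1+e^{\gamma+2}}=\Omega(\lambda)\qquad\text{for all }r<t.
\]
Choose a channel with $z(0)\ge s$, and define an increasing sequence by $x(0)=s/2$ and $x(r+1)=x(r)+h\psi'(x(r))$. Since $\psi'$ is nondecreasing on $[0,\infty)$, induction on $r\le t$ gives
\[
z(r)\ge\frac s2+h\sum_{j<r}\psi'(z(j))\ge\frac s2+h\sum_{j<r}\psi'(x(j))=x(r).
\]
Once $x$ has reached a level $\ell>0$, it reaches $2\ell$ within
\[
\Big\lceil\frac{\ell}{h\psi'(\ell)}\Big\rceil\le\frac{2\ell}{h\psi'(\ell)}\le\frac2h\big(\ell^{2-q}+\ell\big)
\]
further steps, where we used $h\le1$ and $\psi'(\ell)\le\ell$. Let $M=\gamma+3$, and sum over the levels $\ell=s/2,s,2s,\dots$ below $M$. Both series are geometric, so $x$ reaches $M$ within
\[
\frac4h\big((s/2)^{2-q}+M\big)=O\big(s^{2-q}/\lambda\big)=O(T_\bu)
\]
steps. As $t\ge\sqrt L\,T_\bu$, we conclude that $z(t)\ge M$.

Now take any $i\in I_\bu$; there is one because $T_\bu<\infty$. In $f_t(\bv_{k_i})+f_t(\bxi_i)$, one term is at least $\psi(M)\ge\gamma+2$, and each of the other $2C-1$ terms is at least $-\psi(4L\eps)$. By \eqref{eq:margin}, $m_i(t)\ge\gamma+2-3\delta>\gamma+1$, a contradiction.
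\end{proof}

\end{document}
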